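# A Drifting-Regression Algorithm of Optimal Order for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative solver for $d$ nonlinear equations is judged by the order of convergence it gains per function evaluation. For $d=1$ the best possible order has been known since 1973. For systems the question goes back to Brent (1972) and, to our knowledge, has remained open. We treat equation solving as online regression with a drifting target and derive a solver that needs no assumption on the position of its iterates. For systems with a Lipschitz Jacobian, we prove that the optimal order is exactly the root $\tau_d>1$ of $\tau^{d+1}=\tau^d+1$, and that our solver attains it. On smoother systems the solver has strictly higher order, yet no method exceeds $\tau_{d-1}$, even on entire functions. We also show that Brent's method is asymptotically optimal, including the leading constant, when equations may be evaluated one at a time.

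## 1 Introduction

We study the solution of a system $F(x)=0$ of $d$ equations in $d$ unknowns when only values of $F$ are available. One example is finding a steady state of a simulator. Another is minimizing a function from its gradients. Near a regular root, good methods converge superlinearly. A method has *order* $\tau$ if the number of correct digits after $t$ evaluations grows like $\tau^t$, and $\ln\tau$ is called its *efficiency*.

For a single equation, interpolation methods approach order 2 [24]. Brent, Winograd and Wolfe [5] proved that this cannot be exceeded. For systems, Newton's method with finite differences has order $2^{1/(d+1)}$, and Broyden's method has order at least $2^{1/(2d)}$ [6, 9]. The sequential secant method [25] has order $\tau_d$, the root greater than one of $\tau^{d+1}=\tau^d+1$, provided that its iterates stay uniformly in general position [19, 23]. Brent [3, 4] compared such methods, designed new ones, and raised the question of how large the efficiency can be. We know of no earlier matching upper bound for any $d\ge2$.

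Our approach comes from online learning. The LASER algorithm of Moroshko and Crammer [17] fits a *sequence* of linear models under a penalty on their squared drift. Its analysis bounds a product of per-round uncertainties by a determinant, so it holds for arbitrary inputs. A root finder also faces a drifting linear model, namely the Taylor coefficients of $F^{-1}$, and its inputs may be degenerate. We show that a determinant bound can replace the assumption of general position.

When the $p$th derivative of $F$ is Lipschitz, the resulting solver has order $\tau_{d,p}$, the root greater than one of

$$\sum_{k=0}^{p}\tau^{-N_k}=1,\qquad N_k=\binom{d+k}{d}. \tag{1}$$

Here $\tau_{d,1}=\tau_d$, and $\tau_{d,p}>\tau_d$ for $p\ge2$.

We then construct an adversary for arbitrary deterministic methods. It shows that $\tau_d$ is the exact optimum for $p=1$, and that no amount of smoothness permits an order above $\tau_{d-1}$. The optimal efficiency is therefore $(1+o(1))(\ln d)/d$ for every degree of smoothness, and the same formula holds for first-order minimization with a Lipschitz Hessian. Finally, when a single equation costs $1/d$ of an evaluation, we show that the optimal efficiency is $(2+o(1))(\ln d)/d$.

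## 2 Problem Setting

Let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $p\ge1$ be an integer. For $R:\Omega\to\mathbb R^d$, let $\|R\|_p$ be the largest of the supremum norms of $R,R',\dots,R^{(p)}$ and the Lipschitz constant of $R^{(p)}$. Derivatives carry the operator norm. Define

$$\mathcal F_p(\eta)=\{F=\mathrm{id}+R:\ \|R\|_p\le\eta\},\qquad 0<\eta\le 1/4 .$$

By the contraction principle, each such $F$ has a unique root $x^*$, and

$$(1-\eta)\|x-x^*\|\le\|F(x)\|\le(1+\eta)\|x-x^*\|. \tag{2}$$

This normalization covers every local problem. Suppose that $\Phi$ has a Lipschitz $p$th derivative near a root with nonsingular Jacobian. Given a starting point $\bar x$, set $r=\|\Phi(\bar x)\|^{1/2}$, and let $H$ be the inverse of the difference Jacobian with step $r$. Then $x\mapsto r^{-1}H\Phi(\bar x+rx)$ belongs to $\mathcal F_p(\eta)$ whenever $\bar x$ is close enough to the root. This costs $d+1$ evaluations, once.

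A *method* is any deterministic rule that, on step $t=0,1,\dots$, chooses $x_t\in\Omega$ from the earlier answers and receives $F(x_t)$. Memory and real arithmetic are free. Its error is $\varepsilon_t=\min_{s\le t}\|x_s-x^*\|$. It *has order* $\tau$ at smoothness $p$ if, for some $\eta>0$,

$$\liminf_{t\to\infty}\big(\ln(1/\varepsilon_t)\big)^{1/t}\ge\tau\qquad\text{for all }F\in\mathcal F_p(\eta).$$

Methods that report estimates without evaluating them are also covered, since evaluating the estimate after steps $1,4,9,\dots$ preserves the order. We write $\omega_p(d)$ for the supremum of the attainable orders.

We set $\tau_0=2$. From $\tau_d^d(\tau_d-1)=1$ we have $\ln\tau_d=(1+o(1))(\ln d)/d$. The letter $C$ denotes constants that depend only on $d$ and $p$.

## 3 Algorithm

Let $\phi(y)=(y^\alpha)_{|\alpha|\le p}\in\mathbb R^{N_p}$ be the vector of monomials of degree at most $p$. Let $\Pi$ be the projection onto the coordinates of degree exactly $p$. Matrices with $d$ rows carry the Frobenius norm. The first lemma expresses the inverse of $F$ as a drifting linear model.

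**Lemma 1.** *Let $F\in\mathcal F_p(\eta)$. There are a number $\lambda=C\eta$ and maps $g$ and $U$ on $\{\|y\|\le1/2\}$, with values in $\mathbb R^d$ and $\mathbb R^{d\times N_p}$, such that:*

1. *If $x\in\Omega$, $y=F(x)$ and $\|y\|\le1/2$, then $x-y=g(y)=U(y)\phi(y)$. In particular, $x^*=g(0)$.*
2. *Both maps are $\lambda$-Lipschitz, and $\|U(y)\|\le\lambda$.*
3. *Only the columns of $U(y)$ of degree $p$ depend on $y$.*

The proof is in App. A.1.

Write $y_t=F(x_t)$, $r_t=\|y_t\|$ and $\phi_t=\phi(y_t)$. By the lemma, each evaluation supplies an input $\phi_t$ with label $x_t-y_t$. While the residuals decrease, the model drifts by $O(r_{t-1})$ between steps $t-1$ and $t$. We therefore set $q_s=s^2r_{s-1}^2$ and minimize

$$Q_t(U_0,\dots,U_t)=\|U_0\|^2+\sum_{s=1}^t\frac{\|U_s-U_{s-1}\|^2}{q_s} \tag{3}$$

over *feasible* sequences. These are the sequences that vary only in the columns of degree $p$ and satisfy $U_s\phi_s=x_s-y_s$ for all $s\le t$.

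This is the LASER objective with three changes. The labels are fitted exactly, only the top-degree coefficients drift, and the drift weight is read from the last residual. The next iterate is the prediction of the latest model at $y=0$. We call the algorithm DRS, for drifting-regression solver, and summarize it in Fig. 1.

> **Parameter:** degree $p\ge1$
>
> **Initialize:** $x_0=0$, $W_{-1}=0\in\mathbb R^{d\times N_p}$, $P_0=I\in\mathbb R^{N_p\times N_p}$
>
> **For** $t=0,1,\dots$ **do**
>
> - Evaluate $y_t=F(x_t)$, and stop if $y_t=0$
> - Compute $\phi_t=\phi(y_t)$ and $\sigma_t^2=\phi_t^\top P_t\phi_t$
> - Update $W_t=W_{t-1}+\sigma_t^{-2}(x_t-y_t-W_{t-1}\phi_t)(P_t\phi_t)^\top$
> - Update $P_{t+1}=P_t-\sigma_t^{-2}P_t\phi_t\phi_t^\top P_t+(t+1)^2\|y_t\|^2\,\Pi$
> - Output $x_{t+1}=W_t\phi(0)$

**Figure 1.** DRS, a drifting-regression solver.

To connect the recursion with (3), define

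$$M_t\phi=(\phi,\sqrt{q_1}\,\Pi\phi,\dots,\sqrt{q_t}\,\Pi\phi,0,0,\dots),\qquad \psi_t=M_t\phi_t .$$

**Lemma 2.** *Suppose $y_0,\dots,y_t\ne0$. Then $\sigma_0,\dots,\sigma_t>0$, and $W_t$ is the last matrix of the minimizer of (3). In particular, $W_t\phi_t=x_t-y_t$. If some feasible sequence has $Q_t\le Q$, then*

$$\|W_t\|^2\le Q\Big(1+\sum_{s=1}^tq_s\Big),\qquad \|x_t-y_t-W_{t-1}\phi_t\|\le\sqrt Q\,\sigma_t. \tag{4}$$

*Moreover, $\sigma_0\cdots\sigma_t=\|\psi_0\wedge\dots\wedge\psi_t\|$, the volume spanned by $\psi_0,\dots,\psi_t$.*

The proof is in App. A.2.

For $p=1$, write $W_t=(w_t,\,H_t-I)$, where $w_t$ is the constant column. The identity $W_t\phi_t=x_t-y_t$ becomes $x_{t+1}=x_t-H_tF(x_t)$. In this case DRS is a quasi-Newton method with rank-one updates and $O(d^2)$ operations per step.

## 4 Analysis

We assume that the algorithm has not yet found the root exactly. We first show that the residual is controlled by the uncertainty $\sigma_t$.

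**Lemma 3.** *If $\eta$ is small enough in terms of $d$ and $p$, then for all $t$,*

$$x_t\in\Omega,\qquad r_{t+1}\le r_t/2,\qquad r_t\le4\lambda\sigma_t .$$

*Proof.* We have $r_0\le\eta$. Suppose that $x_0,\dots,x_t\in\Omega$ and that the residuals have halved up to step $t$. Since $\sum_{s\ge1}s^24^{1-s}<3$, we have $\sum_{s\le t}q_s\le3\eta^2\le1$.

By Lemma 1, the sequence $U(y_0),\dots,U(y_t)$ is feasible, and its $s$th increment has norm at most $\frac32\lambda r_{s-1}$. Its objective value is therefore at most

$$\lambda^2\Big(1+\frac94\sum_{s\ge1}s^{-2}\Big)\le9\lambda^2 .$$

By (4), $\|W_t\|\le5\lambda$. Let $\hat g_t(y)=W_t\phi(y)$. For small $\eta$, it follows that $x_{t+1}\in\Omega$ and that both $\hat g_t$ and $g$ are $\frac18$-Lipschitz on $\{\|y\|\le1/2\}$. The two maps agree at $y_t$, so

$$\|x_{t+1}-x^*\|=\|\hat g_t(0)-g(0)\|\le r_t/4 .$$

By (2), $r_{t+1}\le r_t/2$, which completes the induction.

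For the last claim, note that $x_t=\hat g_{t-1}(0)$, where $\hat g_{-1}=0$. Hence

$$\|x_t-y_t-W_{t-1}\phi_t\|=\|\hat g_{t-1}(0)-\hat g_{t-1}(y_t)-y_t\|\ge\tfrac78r_t .$$

By (4), the left side is at most $3\lambda\sigma_t$. ∎

An individual $\sigma_t$ can be large relative to $r_{t-1}^2$, because the iterates may enter a direction that they have not visited for a long time. The next lemma bounds the product of the $\sigma_t$ regardless of directions. Define

$$a_t=\ln(1/r_t),\qquad S_T=\sum_{t=0}^Ta_t,\qquad \Gamma_T=\ln\,(T+1)!\,,$$

with $S_T=\Gamma_T=0$ for $T<0$.

**Lemma 4.** *Under the assumption of Lemma 3,*

$$\sum_{t=0}^T\ln\sigma_t\le(T+1)\ln(2p+4)+\Gamma_T-\sum_{k=0}^pS_{T-N_k}.$$

*Proof.* For $t\le T$ and $0\le k\le p$, let $\psi_{t,k}$ be the image under $M_T$ of the degree-$k$ part of $\phi_t$. Let $\psi_{t,p+1}=\psi_t-M_T\phi_t$. Then $\psi_t=\sum_{k=0}^{p+1}\psi_{t,k}$.

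The degree-$k$ part of $\phi_t$ has norm at most $r_t^k$, and $M_T$ has operator norm at most $\sqrt2$. By Lemma 3,

$$\|\psi_{t,p+1}\|^2\le r_t^{2p}\sum_{s=t+1}^Tq_s\le3(t+1)^2r_t^{2p+2}.$$

Thus $\|\psi_{t,k}\|\le2(t+1)r_t^k$ for all $0\le k\le p+1$.

Expand $\psi_0\wedge\dots\wedge\psi_T$ into $(p+2)^{T+1}$ terms of the form $\psi_{0,k_0}\wedge\dots\wedge\psi_{T,k_T}$. Each term has norm at most

$$2^{T+1}(T+1)!\,\exp\Big(-\sum_tk_ta_t\Big).$$

For each $k\le p$, all the vectors $\psi_{t,j}$ with $j\le k$ lie in one subspace of dimension $N_k$. In a nonzero term, therefore, at least $T+1-N_k$ indices $t$ have $k_t>k$. The $a_t$ are positive and increasing, so

$$\sum_tk_ta_t=\sum_{k=0}^p\ \sum_{t:\,k_t>k}a_t\ge\sum_{k=0}^pS_{T-N_k}.$$

The claim follows from the triangle inequality and Lemma 2. ∎

The two lemmas give the main result of this section.

**Theorem 5.** *There is $\eta_0=\eta_0(d,p)>0$ such that, for all $F\in\mathcal F_p(\eta_0)$ and all $T\ge0$, the iterates of DRS satisfy*

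$$\|F(x_T)\|\le\exp\big(-\tau_{d,p}^{\,T-d}\big).$$

*Proof.* Let $\Lambda=-\ln((8p+16)\lambda)$. Lemmas 3 and 4 give

$$S_T\ge\sum_{k=0}^pS_{T-N_k}+(T+1)\Lambda-\Gamma_T .$$

Put $B_T=1+S_T-\Gamma_T$. Since $N_0=1$, $N_1=d+1$ and $\Gamma\ge0$, for $T\ge0$ we get

$$B_T\ge\sum_{k=0}^pB_{T-N_k}+(T+1)\Lambda-p-(2\Gamma_T-\Gamma_{T-1}-\Gamma_{T-d-1}).$$

The expression in the last parentheses is at most

$$\big(1+\min\{T+1,d+1\}\big)\ln(T+1)\le(T+1)\big(2+\ln(d+1)\big).$$

Choose $\eta_0$ so that Lemma 3 applies and $\Lambda\ge p+2+\ln(d+1)$. Then

$$B_T\ge\sum_{k=0}^pB_{T-N_k}\qquad(T\ge0). \tag{5}$$

For $T<0$ we have $B_T=1\ge\tau_{d,p}^{T+1}$. By (1), (5) and induction, $B_T\ge\tau_{d,p}^{T+1}$ for all $T$. Using (5) once more,

$$a_T\ge B_T-B_{T-1}\ge B_{T-d-1}\ge\tau_{d,p}^{\,T-d}.\qquad∎$$

We make three remarks. First, DRS evaluates $F$ only at its current estimate of the root. It has no independence test, auxiliary points or restarts. Second, for $d=1$, equation (1) gives the classical orders of inverse interpolation [24], which tend to 2. Third, $\tau_{d,p}$ increases strictly with $p$, so the secant order can be exceeded in every dimension. For $d=2$ the orders are about $1.466$ for $p=1$ and $1.538$ for $p=2$, and they tend to about $1.55$.

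## 5 An Adversary for Iterative Methods

We now bound the order of an arbitrary method. The adversary starts from $F=\mathrm{id}$ and modifies it without changing past answers. After each query it moves the root away from a *hyperplane* through the recent queries. The affine function that defines this hyperplane can then serve as a factor in later modifications, because it vanishes at those queries but not at the root.

The classes $\mathcal F_p(\eta)$ are nested, so we may assume $\eta\le1/(20\sqrt d)$. Fix positive radii satisfying

$$\rho_t\le\rho_{t-1}/(40\sqrt d)\quad(t\ge0),\qquad \rho_t=1\quad(t<0). \tag{6}$$

On step $t$, let $z$ be the root of the current function. The adversary sees $x_t$ and chooses a unit vector $v_t$, which defines the *form* $\ell_t(x)=\langle v_t,x-x_t\rangle$. If $|\ell_t(z)|\ge2\rho_t$, it keeps the function. Otherwise it adds $8\rho_th_t$ to the function, where $h_t$ changes no earlier answer and satisfies

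$$\langle v_t,h_t(z)\rangle\ge\tfrac34,\qquad\|h_t(z)\|\le2\sqrt d,\qquad8\rho_t\|h_t\|_p\le2^{-t-1}\eta. \tag{7}$$

It then answers the query.

**Lemma 6.** *As long as such maps have been found, the current root $z$ satisfies $|\ell_s(z)|\ge\rho_s$ for every completed step $s$. If they can be found on all steps, the functions converge to some $F\in\mathcal F_p(\eta)$ that agrees with all answers and satisfies $\varepsilon_t\ge\rho_t$ for all $t$.*

*Proof.* By (7), all intermediate functions and their limit lie in $\mathcal F_p(\eta)$. Suppose the function is modified on step $t$ to $\mathrm{id}+R$, with root $z'$. Its value at $z$ is $8\rho_th_t(z)$, so (2) gives $\|z'-z\|\le17\sqrt d\,\rho_t$. Also,

$$\|z'-z+8\rho_th_t(z)\|=\|R(z)-R(z')\|\le\eta\|z'-z\|\le\rho_t .$$

Hence $|\ell_t(z')|\ge6\rho_t-\rho_t-2\rho_t\ge2\rho_t$.

In either case, then, $|\ell_t|\ge2\rho_t$ at the root right after step $t$. By (6), all later moves of the root add up to less than $\rho_t$. The roots converge to the root $x^*$ of the limit, and $\|x_t-x^*\|\ge|\ell_t(x^*)|\ge\rho_t$. ∎

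**Theorem 7.** *Fix $d\ge1$, $p\ge1$ and $\eta>0$. There is a constant $A=A(d,p,\eta)$ such that, for every method:*

- *(a) Some $F\in\mathcal F_1(\eta)$ gives $\varepsilon_t\ge\exp(-A\tau_d^{\,t})$ for all $t$.*
- *(b) Some entire $F\in\mathcal F_p(\eta)$ gives $\varepsilon_t\ge\exp(-A\tau_{d-1}^{\,t})$ for all $t$.*
- *(c) Some gradient $F=\nabla f\in\mathcal F_1(\eta)$ gives $\varepsilon_t\ge\exp(-A\tau_{d-1}^{\,t})$ for all $t$, even if each query also returns $f(x_t)$.*

*Proof.* Any $d$ points lie in a hyperplane. We can therefore choose $\ell_t$ to vanish at $x_t,\dots,x_{t-d+1}$, omitting negative indices. Let $\chi$ be a smooth function that equals 1 near the origin and is supported in the open unit ball. Below, $c>0$ is a sufficiently small constant, which in particular ensures (6). On step $t=0$ we take $\gamma=1$ in all three parts.

(a) Let $\varrho=\rho_{t-1-d}$ and

$$\gamma(x)=\ell_{t-1}(x)\,\chi\big((x-z)/\varrho\big),\qquad h_t=v_t\,\gamma/\gamma(z).$$

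The first factor of $\gamma$ vanishes at the last $d$ answered queries. The second vanishes at all older ones, since by Lemma 6 they are at distance at least $\varrho$ from $z$.

We have $h_t(z)=v_t$. On the support of $\gamma$, the affine function $\ell_{t-1}/\ell_{t-1}(z)$ is bounded by $2\varrho/\rho_{t-1}$, and its gradient has norm at most $1/\rho_{t-1}$. Differentiating twice gives $\|h_t\|_1\le C/(\rho_{t-1}\varrho)$. Thus (7) holds with

$$\rho_t=c\,2^{-t}\rho_{t-1}\rho_{t-1-d}.$$

(b) Let

$$\gamma=\prod_{k\ge0:\ kd\le t-1}\ell_{t-1-kd},\qquad h_t=v_t\,\gamma/\gamma(z).$$

This polynomial vanishes at all answered queries. On the complex ball of radius $t+2$ it is bounded by $(t+3)^t$, so Cauchy's estimates give $\|v_t\gamma\|_p\le C(t+3)^t$. By Lemma 6, condition (7) holds with

$$\rho_t=c\,2^{-t}(t+3)^{-t}\prod_{k\ge0}\rho_{t-1-kd}.$$

The $t$th modification is bounded by $8c\,2^{-t}$ on that complex ball, so the limit is entire.

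(c) Start from $f(x)=\frac12\|x\|^2$. Define $\gamma$ as in (a), but with $\varrho=\rho_{t-d}$. When a modification is required, add $8\rho_t\ell_t\gamma/\gamma(z)$ to $f$, so that $h_t=\nabla(\ell_t\gamma)/\gamma(z)$.

Both $\ell_t$ and $\ell_{t-1}$ vanish at the last $d-1$ answered queries, and the older queries lie outside the support of $\gamma$. Hence all past values and gradients are preserved. Next,

$$h_t(z)=v_t+\frac{\ell_t(z)}{\ell_{t-1}(z)}\,v_{t-1},$$

and the second term has norm at most $2\rho_t/\rho_{t-1}\le1/20$. Since $|\ell_t|\le2\varrho$ on the support of $\gamma$, differentiating $\ell_t\gamma$ three times gives $\|h_t\|_1\le C/(\rho_{t-1}\varrho)$. Thus (7) holds with

$$\rho_t=c\,2^{-t}\rho_{t-1}\rho_{t-d}.$$

The series for $f$ converges, because its $t$th term vanishes at $x_t$ and has gradient of norm at most $2^{-t-1}\eta$.

It remains to solve the three recursions. In each, $A_t=\ln(1/\rho_t)$ satisfies

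$$A_t=b_t+\sum_{j\in J}A_{t-j},\qquad 0\le b_t=O(1+t^2).$$

The lag sets $J$ are $\{1,d+1\}$, $\{1+kd:k\ge0\}$ and $\{1,d\}$, counted with multiplicity. The equation $\sum_{j\in J}\tau^{-j}=1$ is solved by $\tau_d$ in the first case and by $\tau_{d-1}$ in the other two. Induction gives $A_t\le\tau^t\sum_{s\le t}b_s\tau^{-s}\le A\tau^t$. ∎

Combining Theorems 5 and 7 with (2) gives our main result.

**Corollary 8.** *For every $d\ge1$ and $p\ge1$,*

$$\omega_1(d)=\tau_d,\qquad \tau_{d,p}\le\omega_p(d)\le\tau_{d-1}.$$

*For $\eta\le\eta_0(d,1)$, the least number of evaluations that guarantees error at most $\varepsilon$ on $\mathcal F_1(\eta)$ is*

$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_d}+O_{d,\eta}(1)\qquad(\varepsilon\to0),$$

*and DRS attains this count.*

Likewise, the optimal local order of first-order methods for strongly convex functions with a Lipschitz Hessian lies in $[\tau_d,\tau_{d-1}]$.

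Brent [4] also allowed the equations to be evaluated separately. In this model a query is a pair $(i_t,x_t)$, the answer is coordinate $i_t$ of $F(x_t)$, and $d$ queries count as one evaluation. Efficiency is then measured by $d\,\liminf_t t^{-1}\ln\ln(1/\varepsilon_t)$.

For each $k\ge1$, Brent gave a locally convergent method of order at least $k+1$ per iteration that uses $d(d+2k+1)/2$ such queries per iteration. With $k=\lceil d/\ln d\rceil$, its efficiency is at least

$$\frac{2\ln(k+1)}{d+2k+1}=(2-o(1))\frac{\ln d}{d}.$$

This is asymptotically optimal.

**Theorem 9.** *For all large $d$ there is a number $E_d=(2+o(1))(\ln d)/d$ with the following property. For every $p$, every $\eta$ and every method that queries single equations, there is an entire $F\in\mathcal F_p(\eta)$ on which*

$$\varepsilon_t\ge\exp\big(-Ae^{E_dt/d}\big)\quad\text{for all }t,$$

*where $A$ depends only on $d$, $p$ and $\eta$.*

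The proof is in App. A.3.

## 6 Related Work

The multivariate secant method goes back to Wolfe [25]. Its order under general position was studied by Tornheim [23] and Jankowska [13]; see also [19]. Safeguarded variants maintain independence by replacing points, adding evaluations or restarting [7, 10, 11, 16]. We do not claim the number $\tau_d$, or its attainability with safeguards, as new. Our contributions are its optimality, its attainment without safeguards, the higher orders $\tau_{d,p}$, and the bounds for entire functions, minimization and single equations.

Woźniakowski [26] studied the maximal order of stationary iterations with prescribed information. Our bounds allow arbitrary memory and an arbitrary choice of points. Modifying a function while preserving past answers is the technique of [5] and of resisting oracles [18]. The count $d^2/2$ in App. A.3 parallels Rabin's lower bound for solving linear systems by scalar products [20].

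Recent work gives explicit superlinear rates for quasi-Newton methods, such as $t^{-t/2}$ for Broyden's method [15] and $e^{-ct^2}$ for greedy methods that use Hessian information [21]. These bounds mainly address the early iterations and do not imply an order above one.

The objective (3), its recursive solution and the use of a determinant for arbitrary inputs come from LASER [17], which builds on Forster [8]. Algebraically, the recursion is a Kalman filter [14]. Filtering views of quasi-Newton updates were proposed by Thomas [22] and by Hennig and Kiefel [12], and regression on residuals also underlies Anderson acceleration [1]. The counting of monomials in Lemma 4 is the interpolation-determinant argument used, for example, by Bombieri and Pila [2].

## 7 Summary and Conclusions

We derived a solver for nonlinear systems from regression with a drift penalty and proved that its order is optimal for systems with a Lipschitz Jacobian. We also determined the leading term of the optimal efficiency as $d\to\infty$, for every degree of smoothness and in both cost models.

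For fixed $d\ge2$ and $p\ge2$, we have only located the optimal order between $\tau_{d,p}$ and $\tau_{d-1}$. We conjecture that it equals $\tau_{d,p}$. The exact order for minimization also remains open. Our results concern deterministic methods in exact arithmetic, and we have not tested DRS numerically. Its behavior under rounding and its global convergence are natural next questions.

## A Proofs

### A.1 Proof of Lemma 1

For $\|y\|\le1/2$, the map $x\mapsto y-R(x)$ is a contraction of $\Omega$. Its fixed point $G(y)$ is the unique solution of $F(x)=y$. By the inverse function theorem, $G'=(I+R'\circ G)^{-1}$, which has operator norm at most $4/3$. Repeated differentiation bounds the derivatives of $G$ up to order $p$, and the Lipschitz constant of $G^{(p)}$, by $C$.

Let $g=G-\mathrm{id}=-R\circ G$. Every term in the chain rule for $g$ contains a derivative of $R$, so the corresponding bounds for $g$ are $C\eta$.

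Define column $\alpha$ of $U(y)$ to be $\partial^\alpha g(0)/\alpha!$ if $|\alpha|<p$, and

$$\frac p{\alpha!}\int_0^1(1-s)^{p-1}\,\partial^\alpha g(sy)\,ds\qquad\text{if }|\alpha|=p .$$

Taylor's formula with integral remainder gives $g(y)=U(y)\phi(y)$. The remaining claims follow from the bounds on $g$. ∎

### A.2 Proof of Lemma 2

Block $s$ of $\psi_s$ is nonzero, while that block vanishes in $\psi_0,\dots,\psi_{s-1}$. Hence the $\psi_s$ are linearly independent.

Encode a sequence that varies only in the columns of degree $p$ by

$$Z=\Big(U_0,\ \frac{U_1-U_0}{\sqrt{q_1}},\ \dots,\ \frac{U_t-U_{t-1}}{\sqrt{q_t}},\ 0,\dots\Big).$$

Then $Q_t=\|Z\|^2$ and $U_s=ZM_s$. Feasibility means $Z\psi_s=x_s-y_s$ for all $s\le t$.

Let $\mathsf E_s$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_s$, with $\mathsf E_{-1}=0$. For any feasible $Z$, the feasible point of least norm is $Z\mathsf E_t$. We claim that, for $s\le t$,

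$$W_s=Z\mathsf E_sM_s,\qquad P_s=M_s^\top(I-\mathsf E_{s-1})M_s .$$

To see this, take these formulas as definitions, with $W_{-1}=0$, and let $u_s=(I-\mathsf E_{s-1})\psi_s\ne0$. For $s\ge1$, the map $M_s-M_{s-1}$ takes values in block $s$, so $\mathsf E_{s-1}M_s=\mathsf E_{s-1}M_{s-1}$. Therefore

$$\|u_s\|^2=\phi_s^\top P_s\phi_s,\qquad M_s^\top u_s=P_s\phi_s,\qquad Zu_s=x_s-y_s-W_{s-1}\phi_s,$$

$$P_{s+1}=M_s^\top(I-\mathsf E_s)M_s+q_{s+1}\Pi .$$

Substituting $\mathsf E_s=\mathsf E_{s-1}+u_su_s^\top/\|u_s\|^2$ yields both updates of Fig. 1, with $P_0=I$ and $\sigma_s=\|u_s\|$. This proves the claim.

The squared operator norm of $M_t$ is at most $1+\sum_{s\le t}q_s$, which gives the first bound in (4). The second is $\|Zu_t\|\le\|Z\|\sigma_t$. The volume formula is Gram–Schmidt orthogonalization. ∎

### A.3 Proof of Theorem 9

We apply Lemma 6. Set

$$m=\Big\lceil\frac d{\ln d}\Big\rceil,\quad L=\Big\lfloor\frac{(d-3m)^2}{2m}\Big\rfloor,\quad K=\frac{2(L+d)}m,\quad \beta=(K+2)L+1,$$

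with $d$ so large that $d>3m$ and $L\ge1$. A *round* consists of $m$ consecutive queries, and a *phase* consists of $L$ rounds.

**Radii.** Let $\alpha_n=\alpha_0\beta^n$. For the $k$th query of round $b$ in phase $n$, where $1\le k\le m$, $1\le b\le L$ and $n\ge1$, define

$$\ln(1/\rho_t)=\alpha_{n-1}\big((K+2)b+k/m\big). \tag{8}$$

The last radius of phase $n$ is $e^{-\alpha_n}$. Consecutive values of (8) differ by at least $\alpha_0/m$, so (6) holds for large $\alpha_0$.

**Old queries.** We will choose $\ell_t$ to vanish at the last $m$ points queried for equation $i_t$ in the current phase, including $x_t$, or at all of them if there are fewer. So if equation $j$ received $c_{j,n'}$ queries in phase $n'$, a product of $\lceil c_{j,n'}/m\rceil$ forms vanishes at all of them.

At the start of phase $n$, multiply these products over all $n'<n$ to obtain a polynomial $\gamma_j$. By Lemma 6, every later root $z$ satisfies

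$$|\gamma_j(z)|\ge e^{-w_j},\qquad w_j=\sum_{1\le n'<n}\lceil c_{j,n'}/m\rceil\,\alpha_{n'} .$$

Since $\beta\ge2$, we have $\sum_jw_j\le2(L+d)\alpha_{n-1}$. Hence at least $d-m$ equations satisfy $w_j\le K\alpha_{n-1}$. They form the initial set $\mathcal S$ of *live* equations for the phase.

**Live equations.** Let $c_j$ count the queries to equation $j$ in this phase, including the current query. Before answering, repeatedly remove from $\mathcal S$ any $j$ with $c_j>|\mathcal S|-m$.

The size of $\mathcal S$ never falls below $2m$. Otherwise the removed equations would have received more than

$$\sum_{s=2m}^{d-m}(s-m)\ge\frac{(d-3m)^2}2\ge Lm$$

queries, which exceeds the length of a phase.

**The form $\ell_t$.** If $i_t$ is live, let $\mathcal A$ be the affine hull of all points queried for $i_t$ in this phase. Otherwise let $\mathcal A$ be the hull of the last $m$ such points, or of all of them if there are fewer. In both cases $x_t\in\mathcal A$ and $\dim\mathcal A\le|\mathcal S|-m-1$.

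Let $\mathcal J$ be the set of live equations that were not queried earlier in the current round. Then $|\mathcal J|\ge|\mathcal S|-m+1$. Let $\mathsf N$ be the orthogonal projection onto the normal space of $\mathcal A$, and let $\mathbf e_j$ be the standard basis vectors. We have

$$\sum_{j\in\mathcal J}\|\mathsf N\mathbf e_j\|^2\ge|\mathcal J|-\dim\mathcal A\ge1 .$$

Choose $j\in\mathcal J$ with $\|\mathsf N\mathbf e_j\|\ge1/\sqrt d$, and set $v_t=\mathsf N\mathbf e_j/\|\mathsf N\mathbf e_j\|$. Then $\ell_t$ vanishes on $\mathcal A$, as promised, and $\langle v_t,\mathbf e_j\rangle\ge1/\sqrt d$.

**The map $h_t$.** If equation $j$ has no earlier query in this phase, let $\gamma=\gamma_j$. Otherwise let $s$ be its latest earlier query, and let $\gamma=\gamma_j\ell_s$. Equation $j$ was live on step $s$, so in both cases $\gamma$ vanishes at every point previously queried for $j$. Therefore

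$$h_t=\sqrt d\,\mathbf e_j\,\gamma/\gamma(z)$$

changes no earlier answer and satisfies the first two conditions of (7).

Step $s$, if it exists, belongs to an earlier round. By (8) and $w_j\le K\alpha_{n-1}$,

$$\rho_t/|\gamma(z)|\le e^{-\alpha_{n-1}}.$$

The polynomial $\gamma$ is a product of at most $t$ forms. As in Theorem 7(b), both $8\rho_t\|h_t\|_p$ and the supremum of $8\rho_t\|h_t\|$ on the complex ball of radius $t+2$ are at most

$$C(t+3)^t\exp(-\alpha_0\beta^{n-1}).$$

Since $t<nLm$, a large enough $\alpha_0$ makes this at most $2^{-t-1}\eta$ for all $t$. Hence (7) holds and the limit is entire.

**The rate.** Lemma 6 gives $\varepsilon_t\ge\exp(-\alpha_0\beta^{1+t/(Lm)})$. The theorem follows with $A=\alpha_0\beta$ and $E_d=d\ln\beta/(Lm)$, because $Lm=(\frac12-o(1))d^2$ and $\ln\beta=\ln d+O(\ln\ln d)$. ∎
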